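\documentclass[runningheads]{llncs}
\usepackage{xspace}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\OPT}{\textsc{Opt}\xspace}
\newcommand{\ALG}{\textsc{Alg}\xspace}
\newcommand{\COMP}{\textsc{Comp}\xspace}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\veca}{\mathbf{a}}
\newcommand{\vecc}{\mathbf{c}}
\newcommand{\vecz}{\mathbf{z}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Lower Bounds for Greedy Online Balanced Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In online balanced graph repartitioning, $n$ nodes are kept in $\ell$ clusters
of exactly $k$ nodes, and one pays for requests between clusters and for moved
nodes. The algorithm \COMP keeps communicating nodes together for as long as it
can and is $O(n^2)$-competitive. Bienkowski et al.\ proved that it is also
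$(\ell \cdot 2^{O(k)})$-competitive if it is \emph{greedy}, that is, if each
remapping affects as few clusters as possible.

Both bounds charge every remapping its worst-case cost. We ask whether an
amortized analysis of greedy \COMP could do substantially better, and show that
it cannot. Its competitive ratio is $\ell \cdot 2^{\Theta(k)}$ for large $k$
and $\ell \geq 2^k$. It is $n^2$, up to polylogarithmic factors, when both $k$
and $\ell$ exceed a suitable fixed power of $\log n$. The lower bounds hold for
every tie-breaking rule, and also when the minimum is only approximated within
a constant factor. The previous lower bound for this algorithm was the general
one, $\Omega(\ell \cdot k)$.

The proofs simulate integer equations by clusters of small capacity. We use the
equations to build a counter that is expensive to advance by one and even more
expensive to advance by much.
\end{abstract}


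\section{Introduction}

The \emph{online balanced graph repartitioning problem} of Avin et
al.~\cite{AvLoPS16} asks to keep $n$ nodes in $\ell$ clusters of exactly
$k = n/\ell$ nodes while requests arrive one at a time. A request names two
nodes, and it costs $1$ if they lie in different clusters. Between requests,
nodes can be moved at a cost of $1$ each, provided that all clusters end up
with $k$ nodes.

The problem models the placement of virtual machines on servers, where both
remote communication and migration load the network. In that setting there are
many servers and each hosts few machines, so the regime $\ell \gg k$ is of
particular interest. An algorithm does not know future requests, and it is
judged by its competitive ratio~\cite{BorEl-98} against the offline optimum
\OPT.

\subsection{Greedy Remapping}

The basic algorithm for the problem is \COMP~\cite{AvLoPS16}. It treats the
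requests of the current phase as edges and keeps every connected component
inside one cluster. When a request joins components from two clusters, \COMP
repacks the components; this is a \emph{remapping event}. When no repacking
exists, a new phase begins. A phase has fewer than $n$ events, an event moves
at most $n$ nodes, and \OPT pays at least $1$ in each completed phase. Hence
\COMP is $O(n^2)$-competitive.

Bienkowski, B\"ohm, Kouteck\'y, Rothvo{\ss}, Sgall and
Vesel\'y~\cite{BBKRSV21} considered the greedy version of \COMP, which handles
each event by affecting as few clusters as possible. Using Graver bases, they
showed that $2^{O(k)}$ clusters always suffice. Multiplying by the number of
events, they obtained the ratio $\ell \cdot 2^{O(k)}$.

Is this multiplication wasteful? In other words, \emph{can greedy remapping be
expensive on average over a whole phase?} There are two reasons to doubt it.
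First, an event that affects many clusters needs many clusters, so placing
disjoint copies of a bad event side by side gives a total cost of only $O(n)$.
The same nodes would have to be moved again and again. Second, such repeated
movement is never forced. Components only grow, so the last mapping of a phase
was feasible during the entire phase.

\subsection{Related Work}

For $k \geq 3$, every deterministic algorithm has ratio
$\Omega(\ell \cdot k)$, and for $k = 3$ a variant of \COMP attains
$O(\ell)$~\cite{PaPaSc21}. To our knowledge, no better lower bound has been
published for greedy \COMP. For $\ell = 2$, Bienkowski and
Schmid~\cite{BieSch} gave a randomized
$O(n^{7/4} \log^{1/4} n)$-competitive algorithm. It combines greedy steps with
non-greedy rebalancing and random resampling.

Better ratios are known when the online algorithm has larger clusters than
\OPT. For fixed $\epsilon > 0$, capacity $(2+\epsilon) k$ gives ratio
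$O(k \log k)$~\cite{AvBLPS20}, and capacity $(1+\epsilon) k$ gives ratio
$O(\ell k \log k)$~\cite{RajWas22}. Henzinger et al.~\cite{HeNeRS21} gave tight
bounds for larger clusters and requests that agree with one hidden partition.

The cost of a \emph{single} change in a packing has been studied under the
names of sensitivity and migration. Berndt et al.~\cite{BeJaLa20} used a chain
of multiplications to show that the configuration program of bin packing has
exponential sensitivity, under an objective function that excludes unwanted
configurations. For makespan scheduling, Sanders et al.~\cite{SaSiSk09}
maintain a $(1+\epsilon)$-approximation with migration factor
$2^{\tilde{O}(1/\epsilon)}$, and a recent preprint~\cite{Migr26} shows that
deterministic algorithms need $2^{\Omega(1/\epsilon)}$. The latter is the
scheduling analogue of one exponentially expensive remapping event. Our results
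also imply that such events exist, but their subject is the total cost of a
long sequence of merges during which the optimum does not move.

\subsection{Our Contribution}

We show that greedy remapping can be expensive on average. Call a variant of
\COMP \emph{$\rho$-greedy} if each of its remappings is within a factor $\rho$
of the best one, measured in affected clusters or in moved nodes. The algorithm
of~\cite{BBKRSV21} is $1$-greedy. We prove the following bounds on the
competitive ratio of every $\rho$-greedy variant.

\begin{itemize}
\item The ratio is $\ell \cdot 2^{\Theta(k)}$ if $k$ is large enough,
$\ell \geq 2^k$ and $\rho \leq 2^{ck}$, for an absolute constant $c > 0$
(Corollary~\ref{cor:exp}).
\item For fixed $\rho$ and $\epsilon \in (0,1)$, and large enough $k$ and
$\ell$, the ratio is
$\Omega(n \cdot \min\{\ell^{1-\epsilon}, 2^{c'k}\})$, where the constants depend
on $\rho$ and $\epsilon$ (Corollary~\ref{cor:mid}). Thus the dependence on
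$\ell$ is almost quadratic already for some $k = O(\log \ell)$.
\item The ratio is at least $n^2 / (\rho \log n)^C$ if
$k, \ell \geq (\rho \log n)^C$, for an absolute constant $C$
(Theorem~\ref{thm:large}). In this range, the greedy rule improves the bound
$O(n^2)$ by at most a polylogarithmic factor.
\end{itemize}

The request sequences are fixed in advance, and the bounds hold for every
execution. Hence it does not help to choose among the nearly cheapest
remappings at random, or even with knowledge of the future. We make no claim
about algorithms that are not greedy. Our constants are large and we have not
tried to optimize them.

The idea is to hide a counter $t$ in the mapping and to issue requests that
push it from $0$ to a large value $N$. The value of $t$ determines a point on
a long curve, which is stored in unary in a shared pool of clusters. Increasing
$t$ by one rearranges many clusters of the pool. The curve never comes back
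close to itself, so a large increase costs even more, and a greedy algorithm
has to walk along the whole curve. The next phase pushes it back. Meanwhile,
\OPT stays in a distant mapping that satisfies the requests of both directions.

Several ingredients have familiar relatives. Representing general integer
programs in a fixed combinatorial form, with large coefficients removed by
doubling, follows De Loera and Onn~\cite{DeLOnn06}. The sum-of-squares argument
that keeps the capacity linear in the length of a doubling chain is in the
spirit of Behrend's construction~\cite{Behren46}. The curve is a kind of
snake-in-the-box code~\cite{Kautz58}, built from cycles at several scales as in
Assouad's embedding~\cite{Assoua83}.


\section{Preliminaries}

We assume that $k, \ell \geq 2$. Logarithms are binary, and $[a,b]$ is the set
of integers from $a$ to $b$. Constants hidden in $O(\cdot)$ are absolute unless
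stated otherwise.

A mapping of nodes to clusters is \emph{valid} if it gives $k$ nodes to each
cluster. For valid mappings $P$ and $P'$, let $\dist(P,P')$ be the number of
nodes on which they differ. The change from $P$ to $P'$ costs $\dist(P,P')$,
and it \emph{affects} the clusters whose node sets change.

An input $I$ consists of an initial valid mapping and a sequence of requests.
An algorithm \ALG is $\gamma$-competitive if
$\ALG(I) \leq \gamma \cdot \OPT(I) + \beta$ for all $I$, where $\beta$ may
depend on $k$ and $\ell$ but not on the requests. For a randomized algorithm,
$\ALG(I)$ is the expected cost.


\section{A Lower Bound for Greedy COMP}
\label{sec:main}

We use the description of \COMP from~\cite{BBKRSV21}. At the start of a phase,
every node is a component of its own. A request $(u,v)$ merges the components
of $u$ and $v$. If $u$ and $v$ lie in the same cluster, nothing else happens.
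Otherwise, \COMP looks for a \emph{feasible} mapping, that is, a valid mapping
that splits no component. If there are any, it moves to one of them. If there
are none, it keeps its mapping, and a new phase starts with the next request.

\begin{definition}[Greedy variant]
Let $\rho \geq 1$. A variant of \COMP is \emph{$\rho$-greedy} if, in every
remapping event, the number of affected clusters or the number of moved nodes
is at most $\rho$ times the minimum of that quantity over all feasible
mappings.
\end{definition}

We use only one consequence of this definition. If an event can be handled by
affecting at most $\Gamma$ clusters, then a $\rho$-greedy variant moves at most
$\rho k \Gamma$ nodes.

Our inputs divide the nodes into \emph{blocks}. A \emph{packing} is a valid
mapping that splits no block. A mapping \emph{satisfies} a request if it puts
both of its nodes in one cluster.

\begin{definition}[Trap]
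A \emph{$\rho$-trap} with parameters $(N, \Gamma, W)$ consists of
\begin{itemize}
\item a division into blocks, at least two of which have more than $k/2$ nodes;
\item a \emph{forward} and a \emph{backward} sequence of $N$ requests each,
called \emph{pins};
\item a packing $P^*$ that satisfies all $2N$ pins;
\item a non-empty set $\calP$ of packings and a function
$t \colon \calP \to [0,N]$.
\end{itemize}
For every $P \in \calP$, the following must hold.
\begin{description}
\item[(T1)] If $P$ satisfies all forward pins, then $t(P) = N$. If it satisfies
all backward pins, then $t(P) = 0$.
\item[(T2)] If $P$ satisfies the first $h-1$ pins of one sequence, where
$h \in [1,N]$, then a packing that satisfies its first $h$ pins can be reached
from $P$ by affecting at most $\Gamma$ clusters.
\item[(T3)] If $P'$ is a packing with $\dist(P,P') \leq \rho k \Gamma$, then
$P' \in \calP$ and $\dist(P,P') \geq W \cdot |t(P) - t(P')|$.
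\end{description}
\end{definition}

\begin{lemma}
\label{lem:trap}
If a $\rho$-trap with parameters $(N, \Gamma, W)$ exists, then every
$\rho$-greedy variant of \COMP has competitive ratio at least $N \cdot W$.
\end{lemma}

\begin{proof}
The initial mapping is any member of $\calP$. The input consists of rounds.
A~round first requests the edges of a spanning tree of every block. It then
requests $N$ pins in order, the forward ones in odd rounds and the backward
ones in even rounds. It ends with a request between two blocks of size greater
than $k/2$. An offline algorithm can move to $P^*$ and stay there, so $p$ rounds
cost \OPT at most $n + p$.

We show by induction that rounds coincide with phases and that the mapping of
\COMP stays in $\calP$. The tree requests are satisfied by every packing, so
they cause no event. After them, the feasible mappings are exactly the packings
that satisfy the pins requested so far in the round. If a pin is not satisfied
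on arrival, then by (T2) there is a remapping event, and \COMP moves at most
$\rho k \Gamma$ nodes. By (T3), it stays in $\calP$ and pays at least $W$ times
the change of~$t$. The last request creates a component with more than $k$
nodes and ends the phase.

By (T1), the value of $t$ at the ends of rounds alternates between $N$ and~$0$.
Thus $p$ rounds cost \COMP at least $(p-1) \cdot N W$, and the lemma follows as
$p \to \infty$.
\qed
\end{proof}

\subsection{Simulating Integer Equations}
\label{sec:sim}

We now construct blocks whose packings correspond to the solutions of given
equations. The difficulty is that any blocks of total size $k$ may share a
cluster, while only $k$ different sizes are available. The next lemma lets us
arrange blocks in $m+1$ layers that cannot mix in unintended ways, using sizes
that are only linear in $m$.

Let $r, J \geq 1$ and $m \geq 0$ be integers. Consider \emph{items}, each with
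a \emph{layer} in $[0,m]$ and a \emph{tag} in $[-J,J]$. Define the \emph{code}
of an item by
\begin{equation}
\label{eq:code}
  \mathrm{code} = Z + M \cdot \mathrm{layer} + \mathrm{tag},
  \quad \text{where } M = 2rJ + 1, \quad Z = 2rM(m+1).
\end{equation}
Every code differs from $Z$ by less than $Z/(2r)$. In particular, it lies
strictly between $Z/2$ and $2Z$.

\begin{lemma}
\label{lem:layers}
Let $X_1, \dots, X_\ell$ and $X'_1, \dots, X'_\ell$ be two partitions of the
same set of items, with empty parts allowed. Suppose that every $X_a$ has at
most $r$ items, all within two consecutive layers, and that it has the same
total code as $X'_a$. Then $X_a$ and $X'_a$ have the same multiset of layers
and the same total tag.
\end{lemma}

\begin{proof}
Let $c = |X_a|$. If $|X'_a| < c$, the total codes would differ by at least
$Z - (2c-1) \cdot Z/(2r) > 0$. So $|X'_a| \geq |X_a|$ for all $a$, and summing
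over $a$ gives equality. The total tags of $X_a$ and $X'_a$ now differ by at
most $2rJ < M$. By~\eqref{eq:code}, they are equal, and so are the sums of
layers.

Suppose that $X_a$ lies within layers $i$ and $i+1$. Every integer $\lambda$
satisfies
\[
  \lambda^2 \geq (2i+1) \cdot \lambda - i(i+1),
\]
with equality exactly for $\lambda \in \{i, i+1\}$. Summed over the layers of
the items, the right-hand side has the same value for $X_a$ and $X'_a$. Hence
the sum of squared layers in $X'_a$ is at least that in $X_a$. Summing over $a$
again gives equality, so $X'_a$ also lies within layers $i$ and $i+1$. The
number of items and the sum of layers then determine the multiset.
\qed
\end{proof}

\begin{definition}[System]
A \emph{system} has integer variables $z_j \in [0,u_j]$ and equations
$\sum_j E_{ej} z_j = b_e$ with $E_{ej} \in \{-1,0,1\}$. Each variable occurs in
at most six equations. The system has \emph{width} $w$ and \emph{depth} $m$ if
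its variables and equations are assigned to layers $0, \dots, m$, at most $w$
to a layer, so that each variable and the equations containing it lie within
two consecutive layers.
\end{definition}

Fix such a system, and assume that it has a solution. Below, $\sigma$, $\tau$
and $\theta$ are signs, identified with $\pm 1$.

\paragraph{Items and fillings.}
There is one \emph{family} of items for each variable $j$, and there are two
families $e^+$ and $e^-$ for each equation $e$. Items inherit the layer of
their variable or equation. A family $F$ contains items of two \emph{kinds},
$(F,+)$ and $(F,-)$. A \emph{filling} of type $j^\sigma$ and state $\tau$ is a
set consisting of
\begin{itemize}
\item one item of kind $(j, \sigma\tau)$, and
\item one item of kind $(e^\sigma, \tau E_{ej})$ for each equation $e$
containing $z_j$.
\end{itemize}
A filling has at most seven items, all within two consecutive layers.

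For each $j$ and $\sigma$, we create $u_j$ \emph{anchors} of type $j^\sigma$.
A \emph{setting} gives every anchor a state, \emph{on} ($+$) or \emph{off}
($-$), and thus requires a filling of that type and state for it. The setting
\emph{encodes} a vector $\vecz$ if, for all $j$ and both signs $\sigma$, exactly
$z_j$ anchors of type $j^\sigma$ are on. We fix a \emph{reference setting} that
encodes some solution, and we create exactly the items that it requires.

\begin{lemma}
\label{lem:count}
A setting requires exactly the available number of items of each kind if and
only if it encodes a solution.
\end{lemma}

\begin{proof}
The number of items required from each family does not depend on the setting,
so it suffices to consider the kinds $(F,+)$. Let $z_j^\sigma$ anchors of type
$j^\sigma$ be on. The setting requires $z_j^+ + (u_j - z_j^-)$ items of kind
$(j,+)$, and $u_j$ are available. These numbers agree exactly when
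$z_j^+ = z_j^-$. Of kind $(e^\sigma,+)$, it requires
\[
  \sum_{j \,:\, E_{ej} = 1} z_j^\sigma
  + \sum_{j \,:\, E_{ej} = -1} (u_j - z_j^\sigma)
  = \sum_j E_{ej} z_j^\sigma + \sum_{j \,:\, E_{ej} = -1} u_j
\]
items. This agrees with the reference setting exactly when
$\sum_j E_{ej} z_j^\sigma = b_e$.
\qed
\end{proof}

\paragraph{Tags.}
Choose a unit vector $\veca_F \in \Z^{6w}$ for each family $F$ and a unit vector
$\vecc_e \in \Z^{6w}$ for each equation $e$. The former use the first $4w$
coordinates and the latter use the last $2w$. By reserving half of each range
for even layers and half for odd layers, we make all vectors that belong to two
consecutive layers distinct. The \emph{label} of an item is
\[
  \veca_j - \theta \sum_e E_{ej} \vecc_e \ \text{ for kind } (j,\theta),
  \qquad
  \veca_{e^\sigma} + \theta\sigma \vecc_e \ \text{ for kind } (e^\sigma,\theta).
\]
In the total label of a filling, all vectors $\vecc_e$ cancel. So the total
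label depends only on the type of the filling.

Let $Q = (12w+1)^{98}$. Fewer than $Q$ non-zero vectors of $\Z^{6w}$ have
$1$-norm at most~$98$. A linear map $\psi \colon \Z^{6w} \to \Z$ with
independent uniform coefficients from $[1,Q]$ vanishes on any given one with
probability at most $1/Q$. We can therefore fix such a map that vanishes on
none of them. The tag of an item is the value of $\psi$ on its label. Labels
have $1$-norm at most $7$, so we may take $J = 7Q$ in~\eqref{eq:code}. Fillings
of the same type have the same multiset of layers, total tag and total code.

\begin{lemma}
\label{lem:tags}
If a set of items has the same multiset of layers and the same total tag as a
filling of type $j^\sigma$, then it is a filling of type $j^\sigma$.
\end{lemma}

\begin{proof}
Both sets have at most seven items, so their total labels differ by a vector of
$1$-norm at most $98$. As $\psi$ vanishes on this vector, it is zero. All items
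in question lie within two consecutive layers. Hence the first $4w$ coordinates
show that the set consists of one item of family $j$ and one item of family
$e^\sigma$ for each $e$ containing $z_j$. Write their kinds as $(j,\sigma\tau)$
and $(e^\sigma,\theta_e)$. The coordinate of $\vecc_e$ gives
$\theta_e \sigma - \sigma\tau E_{ej} = 0$, that is, $\theta_e = \tau E_{ej}$.
\qed
\end{proof}

\paragraph{Blocks.}
Define the codes by~\eqref{eq:code} with $r = 7$, and assume that
\begin{equation}
\label{eq:room}
  k \geq 56 Z \qquad \text{and} \qquad \ell \geq 2 \sum_j u_j .
\end{equation}
Note that $Z = O(w^{98} \cdot (m+1))$. Each item becomes a block whose size is
its code multiplied by $\lfloor k/(56Z) \rfloor$. An item then has at least
$k/224$ nodes, and a filling has at most $k/4$. Each anchor becomes a block
whose size is $k$ minus the size of a filling of its type. Finally, we add
\emph{dummy} anchors of size $k$, which have an empty filling and no state,
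until there are $\ell$ anchors. The blocks have $\ell k$ nodes in total.

\begin{lemma}
\label{lem:packing}
In every packing, each cluster consists of an anchor and a filling of its type,
and the resulting setting encodes a solution. Every setting that encodes a
solution arises in this way. If packings $P$ and $P'$ encode $\vecz$ and
$\vecz'$, then $\dist(P,P') \geq (k/224) \cdot \|\vecz - \vecz'\|_1$.
\end{lemma}

\begin{proof}
Anchors have more than $k/2$ nodes, so each cluster contains exactly one. The
items in this cluster have the same total size, and hence the same total code,
as the filling of the anchor in the reference setting. By
Lemmas~\ref{lem:layers} and~\ref{lem:tags}, they form a filling of the same
type. The first two claims now follow from Lemma~\ref{lem:count}.

At least $\|\vecz - \vecz'\|_1$ anchors have different states in $P$ and $P'$.
If such an anchor has type $j^\sigma$, then $P'$ separates it from the item of
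family $j$ that accompanies it in $P$. So one of these two blocks changes its
cluster. These pairs of blocks are disjoint, which proves the last claim.
\qed
\end{proof}

Next, we show how requests can raise one variable. Fix $j$. In any order, let
$\alpha_1, \dots, \alpha_{u_j}$ be the anchors of type $j^+$, and let
$\pi_1, \dots, \pi_{u_j}$ be the items of kind $(j,+)$. The $h$-th \emph{pin of}
$z_j$ is a request between a node of $\alpha_h$ and a node of $\pi_h$.

\begin{lemma}
\label{lem:pins}
Let $P$ be a packing that encodes $\vecz$.
\begin{enumerate}
\item If $P$ satisfies $h$ pins of $z_j$, then $z_j \geq h$.
\item If $P$ satisfies the first $h-1$ pins of $z_j$, and $\vecz'$ is a solution
with $z'_j \geq h$, then a packing that satisfies the first $h$ pins can be
reached by affecting at most $2 \|\vecz - \vecz'\|_1 + 4$ clusters.
\end{enumerate}
\end{lemma}

\begin{proof}
An anchor of type $j^+$ that shares its cluster with an item of kind $(j,+)$ is
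on. This gives the first claim.

For the second claim, switch $2\|\vecz - \vecz'\|_1$ anchors to obtain a setting
that encodes~$\vecz'$. As $z'_j \geq h$, we can leave
$\alpha_1, \dots, \alpha_{h-1}$ on. If $\alpha_h$ is now off, exchange its state
with that of some $\alpha_i$, $i > h$, that is on. By Lemma~\ref{lem:count}, the
anchors whose state has changed together hold exactly the items needed for
their new fillings. We redistribute these items among their clusters. Finally,
we swap $\pi_h$ with the item of kind $(j,+)$ that accompanies $\alpha_h$, which
affects at most two more clusters. The clusters of
$\alpha_1, \dots, \alpha_{h-1}$ are never touched.
\qed
\end{proof}

It is convenient to allow multiplication by powers of two. A \emph{program} has
integer variables $z_j \in [0,u_j]$ and two sorts of constraints: equations with
coefficients in $\{-1,0,1\}$, and \emph{scalings} $z_{j'} = 2^h \cdot z_j$ with
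$h \geq 1$ and $u_{j'} = 2^h u_j$. Each variable occurs in at most three
constraints. The \emph{size} of a program is its number of variables and
constraints.

\begin{lemma}
\label{lem:program}
A program of size $v$ with scaling factors at most $2^m$ can be turned, by
adding variables, into a system of width $O(v)$ and depth $m$. The solutions of
the system are the unique extensions of the solutions of the program. The sum
of upper bounds and the $1$-norm distances between solutions grow by a factor
between $1$ and $7$.
\end{lemma}

\begin{proof}
Put the variables and equations of the program in layer $0$. For a scaling
$z_{j'} = 2^h \cdot z_j$, let $y_0 = z_j$ and $y_h = z_{j'}$, and replace the
scaling by
\[
  y'_i = y_i, \qquad y_{i+1} = y_i + y'_i \qquad \text{for } i \in [0,h-1].
\]
The new variables $y_i$ and $y'_i$ have upper bound $2^i u_j$, and they equal
$2^i z_j$ in every solution. Put them in layer $\lambda_i = \min\{i, h-i\}$, and
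put the two equations with index $i$ in layer
$\max\{\lambda_i, \lambda_{i+1}\}$. A variable in layer $\lambda$ then occurs in
at most six equations, all in layers $\lambda$ and $\lambda+1$. Each scaling
adds $O(1)$ variables and equations to a layer.

The new variables of a scaling contribute at most twice as much as $z_{j'}$,
both to the sum of upper bounds and to any distance. Since $z_{j'}$ occurs in at
most three scalings, the factor is at most $7$.
\qed
\end{proof}

\subsection{Building a Counter}
\label{sec:counter}

Let $d \geq 1$ be an integer, let $B \geq 2$ and $H \geq 4$ be powers of two,
and let $R = HB$. Let $T(x) \in [0,2R]$ be the distance from $x$ to the nearest
multiple of $4R$. Our curve is the map $\Phi \colon \Z \to [0,2R]^{2d}$ with
coordinates
\[
  \Phi_{i,\delta}(t) = T\big(\lfloor t / B^i \rfloor + \delta R\big)
  \qquad \text{for } i \in [0,d-1] \text{ and } \delta \in \{0,1\}.
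\]

\begin{lemma}
\label{lem:curve}
The map $\Phi$ has period $4HB^d$, and $\|\Phi(t+1) - \Phi(t)\|_1 \leq 2d$. If
$|t - t'| \leq HB^d$, then $\|\Phi(t) - \Phi(t')\|_1 \geq \min\{|t-t'|, H\}$.
\end{lemma}

\begin{proof}
The first two claims hold because $T$ has period $4R$ and slopes $\pm 1$.

The function $T(x)$ changes slope only at even multiples of $R$, and $T(x+R)$
only at odd multiples. If $|x - x'| \leq R$, at most one multiple of $R$ lies
strictly between $x$ and $x'$. So one of the two functions is affine there, and
\begin{equation}
\label{eq:waves}
  |T(x) - T(x')| + |T(x+R) - T(x'+R)| \geq |x - x'|.
\end{equation}
If $|t-t'| \leq R$, apply~\eqref{eq:waves} to $t$ and $t'$. Otherwise,
$HB^i < |t-t'| \leq HB^{i+1}$ for some $i \in [1,d-1]$. Then
$\lfloor t/B^i \rfloor$ and $\lfloor t'/B^i \rfloor$ differ by at least $H$ and
at most $R$, and we apply~\eqref{eq:waves} to them.
\qed
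\end{proof}

Let $D = HB^d$, assume that $H \geq d$, and let $N$ be a positive multiple
of~$RD$. The \emph{counter program} has variables $t, \bar{t} \in [0,N]$,
$\eta \in [0, N/(HD)]$, $q \in [0, N/(4D)]$ and $y \in [0,4D-1]$, subject to
\begin{equation}
\label{eq:global}
  t + \bar{t} = N + HD \cdot \eta, \qquad t = 4D \cdot q + y.
\end{equation}
For each pair $(i,\delta)$, it has separate variables $x \in [0,4D/B^i]$,
$x' \in [0,B^i-1]$, $p \in [0,D/R]$, $b \in [0,1]$ and
$a_1, a_2, a_3, a_4, \phi \in [0,2R]$, subject to
\begin{equation}
\label{eq:local}
\begin{gathered}
  y = B^i \cdot x + x', \qquad
  x + \delta R = 4R \cdot p + a_1 - a_2, \qquad
  \phi = a_1 + a_2, \\
  a_1 + a_3 = 2R \cdot b, \qquad
  a_2 + a_4 = 2R - 2R \cdot b.
\end{gathered}
\end{equation}
Here a product of a variable and a constant greater than $1$ stands for a
further variable, defined by a scaling. In the same way, we add the variable
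$H \cdot t$ and the $2d$ variables $D \cdot \phi$. Their only purpose is to make
changes of $t$ and $\phi$ expensive. Finally, we replace $y$ by $2d+1$ copies,
one for each occurrence, linked in a path by equalities. Every variable now
occurs in at most three constraints.

The program has size $O(d)$ and scaling factors at most $HD$. We call the copies
of $y$ and the variables in~\eqref{eq:local} \emph{local}. Their upper bounds
are at most $4D$. The sum of all upper bounds is thus $O(HN + dRD) = O(HN)$.

\begin{lemma}
\label{lem:counter}
The counter program has the following properties.
\begin{enumerate}
\item For every $t \in [0,N]$ there is a solution with $\eta = 0$. There is also
a solution with $t = \bar{t} = N$.
\item If solutions $\vecz$ and $\vecz'$ have $\eta = \eta' = 0$ and
$|t - t'| \leq 1$, then $\|\vecz - \vecz'\|_1 = O(dD)$.
\item If solutions $\vecz$ and $\vecz'$ satisfy $\|\vecz - \vecz'\|_1 < HD$,
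then $\eta = \eta'$ and $\|\vecz - \vecz'\|_1 \geq D \cdot |t - t'|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constraints force $y = t \bmod 4D$ and $x = \lfloor y/B^i \rfloor$. The
second line of~\eqref{eq:local} can be satisfied exactly when $a_1 = 0$ or
$a_2 = 0$. Hence $\phi = |x + \delta R - 4Rp|$, and since $\phi \leq 2R$, every
solution has
\[
  \phi = T(x + \delta R) = \Phi_{i,\delta}(y) = \Phi_{i,\delta}(t).
\]
Conversely, \eqref{eq:local} can be satisfied for every $y$ by letting $4Rp$ be
a multiple of $4R$ nearest to $x + \delta R$. This multiple is at most $4D$,
because $x + \delta R \leq 4D + R$ and $R$ divides $D$. Choosing $\eta = 0$, or
$t = N$ and $\eta = N/(HD)$, proves the first claim.

In the second claim, each of $t$, $\bar{t}$, $q$ and the variables $\phi$
changes by at most~$1$, and each local variable changes by at most $4D$. So all
$O(d)$ variables change by at most $4D$.

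In the third claim, the variable $HD \cdot \eta$ shows that $\eta = \eta'$, and
the variable $H \cdot t$ shows that $|t - t'| < D$. By Lemma~\ref{lem:curve},
the variables $D \cdot \phi$ contribute at least $D \cdot \min\{|t-t'|, H\}$ to
the distance. As the distance is less than $HD$, the minimum equals $|t-t'|$.
\qed
\end{proof}

\subsection{Competitive Ratio}

It remains to check that the packings of the counter program form a trap.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C \geq 1$ with the following property. Let
$\rho \geq 1$, let $d \geq 1$ be an integer, and let $B \geq 2$ be a power of
two. If
\[
  k \geq C d^C \log(\rho B)
  \qquad \text{and} \qquad
  \ell \geq C (\rho d)^3 B^{d+1},
\]
then every $\rho$-greedy variant of \COMP has competitive ratio at least
$k \ell B^d / C$.
\end{theorem}

\begin{proof}
Turn the counter program into a system by Lemma~\ref{lem:program}. There are
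absolute constants $c_1, c_2 \geq 1$ such that the system has
$2\sum_j u_j \leq c_2 HN$, and such that
$2\|\vecz - \vecz'\|_1 + 4 \leq c_1 dD$ for the extensions of any two solutions
as in the second claim of Lemma~\ref{lem:counter}.

Let $H$ be the smallest power of two greater than $224 c_1 \rho d$, and let
$\Gamma = c_1 dD$. Let $N$ be the largest multiple of $RD$ with
$c_2 HN \leq \ell$. For large $C$ we have
$\ell \geq c_2 H^3 B^{d+1} = c_2 HRD$, so $N \geq \ell/(2 c_2 H)$. The system has
width $O(d)$ and depth $\log(HD) = O(d \log(\rho B))$. Thus, for large $C$, both
parts of~\eqref{eq:room} hold, and we can form the blocks of
Section~\ref{sec:sim}.

Let $P^*$ be a packing that encodes a solution with $t = \bar{t} = N$. In $P^*$,
all anchors of types $t^+$ and $\bar{t}^+$ are on, so we can order the items in
such a way that $P^*$ satisfies all pins of $t$ and of $\bar{t}$. These are the
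forward and the backward pins, respectively. Let $\calP$ consist of the packings
whose solution has $\eta = 0$, that is, $t + \bar{t} = N$, and let $t(P)$ be the
value of $t$ in that solution.

Property (T1) is the first claim of Lemma~\ref{lem:pins}. For (T2), suppose that
$P \in \calP$ satisfies the first $h-1$ forward pins, so $t(P) \geq h-1$. Take a
solution $\vecz'$ with $\eta' = 0$ and $t' = \max\{t(P), h\}$. By
Lemma~\ref{lem:pins} and the choice of $c_1$, it suffices to affect $\Gamma$
clusters. For backward pins, the same argument applies to $\bar{t}$.

For (T3), let $P \in \calP$ and $P'$ encode $\vecz$ and $\vecz'$, and let
$\dist(P,P') \leq \rho k \Gamma$. By Lemma~\ref{lem:packing},
$\|\vecz - \vecz'\|_1 \leq 224 \rho \Gamma < HD$. The third claim of
Lemma~\ref{lem:counter} gives $P' \in \calP$ and
$\|\vecz - \vecz'\|_1 \geq D \cdot |t(P) - t(P')|$. Using
Lemma~\ref{lem:packing} again, we get (T3) with $W = kD/224$.

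By Lemma~\ref{lem:trap}, the ratio is at least
\[
  N W \geq \frac{\ell}{2 c_2 H} \cdot \frac{k H B^d}{224}
  = \frac{k \ell B^d}{448 c_2},
\]
which proves the theorem.
\qed
\end{proof}

\begin{corollary}
\label{cor:exp}
There is a constant $c > 0$ such that, for all sufficiently large $k$, all
$\ell \geq 2^k$ and all $\rho \leq 2^{ck}$, every $\rho$-greedy variant of \COMP
has competitive ratio $\ell \cdot 2^{\Theta(k)}$.
\end{corollary}

\begin{proof}
Let $c = 1/(6C)$, $d = 1$ and $B = 2^{\lceil ck \rceil}$. For large $k$, we have
$C \log(\rho B) \leq k/3 + C \leq k$ and
$C \rho^3 B^2 \leq 4C \cdot 2^{5ck} \leq \ell$. Theorem~\ref{thm:main} then gives
the lower bound $\ell \cdot 2^{ck}$.

By~\cite[Corollary~1]{BBKRSV21}, every remapping event can be handled by
affecting $2^{O(k)}$ clusters. So a $\rho$-greedy variant pays at most
$n \cdot (1 + \rho k \cdot 2^{O(k)}) = \ell \cdot 2^{O(k)}$ per phase, while
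\OPT pays at least $1$ per completed phase.
\qed
\end{proof}

\begin{corollary}
\label{cor:mid}
For all $\rho \geq 1$ and $\epsilon \in (0,1)$ there is $c' > 0$ such that, for
all $k, \ell \geq 1/c'$, every $\rho$-greedy variant of \COMP has competitive
ratio at least $c' \cdot k \ell \cdot \min\{\ell^{1-\epsilon}, 2^{c'k}\}$.
\end{corollary}

\begin{proof}
Let $d = \lceil 1/\epsilon \rceil$. For large $k$ and $\ell$, the value $B = 2$
satisfies both assumptions of Theorem~\ref{thm:main}. Take the largest power of
two $B$ that does. Then $2B$ violates one of them, so
$B = \Omega(2^{k/(Cd^C)})$ or $B = \Omega(\ell^{1/(d+1)})$, with constants
depending on $\rho$ and~$d$. In the latter case,
$B^d = \Omega(\ell^{1-\epsilon})$.
\qed
\end{proof}


\section{A Nearly Quadratic Bound for Large Clusters}
\label{sec:large}

In the trap above all blocks have size $\Omega(k)$, so there are only $O(\ell)$
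pins, and the bound cannot exceed $O(k \ell^2)$. To approach $n^2$, we add many
small blocks, called \emph{grains}, and pin them one by one to special anchors,
called \emph{silos}. The counter is the number of grains in the silos. Grains
could fill gaps in wrongly packed clusters. To prevent this, we store the codes
in the residues of block sizes modulo the size of a grain.

Throughout this section, $\Lambda = \rho \log n \geq 2$ and
$d = \lceil \log n \rceil + 1$. We assume that $k, \ell \geq \Lambda^C$ for a
sufficiently large constant $C$. Let $H$ be the smallest power of two greater
than $c_3 \rho d^2$, where $c_3 \geq 1$ is an absolute constant fixed later. We
use the curve $\Phi$ with these values of $d$ and $H$ and with $B = 2$. The
parameters $D$ and $N$ get new values.

\subsection{A Binary Counter}

Let $s \in [1,d]$, let $D \geq 2$ be a power of two, and suppose that
$N = D \cdot (2^s - 1) \leq n$. The new program has variables
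$x_i, \bar{x}_i \in [0,D]$ for $i \in [0,s-1]$. They represent the numbers
\[
  t = \sum_i 2^i x_i \qquad \text{and} \qquad \bar{t} = \sum_i 2^i \bar{x}_i,
\]
which lie in $[0,N]$ and are not variables themselves. The binary digits
$t_0, \dots, t_{d-1}$ of $t$ are variables in $[0,1]$. They are determined by
\[
  x_i + q_i = t_i + 2 \cdot q_{i+1} \qquad \text{for } i \in [0,d-1],
\]
with carries $q_i \in [0,D]$, where $q_0 = q_d = 0$ and $x_i = 0$ for
$i \geq s$. The digits of $\bar{t}$ are obtained in the same way.

From these digits, a Boolean circuit computes the following \emph{output bits}:
every coordinate of $\Phi(t)$ in unary, using $2R$ bits, and $H$ copies of the
bit that indicates whether $t + \bar{t} \neq N$. A coordinate of $\Phi(t)$
depends on at most $\log(4R)$ digits, so the circuit has size polynomial in $d$
and $H$. We add it to the program using variables in $[0,1]$. Negation is
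expressed by $a + a' = 1$, and the conjunction $b'$ of $a$ and $b$ by
$a + b = a' + 2 \cdot b'$. Paths of copies keep each variable in at most three
constraints. Finally, for each output bit $o$ we add the variable $D \cdot o$.

Every choice of the $x_i$ and $\bar{x}_i$ extends to exactly one solution. All
upper bounds are at most $2D$, and the size of the program is at most some
$v = \Lambda^{O(1)}$ that does not depend on $s$ or $D$.

\begin{lemma}
\label{lem:binary}
Assume that $D \geq v$. Let $\vecz$ and $\vecz'$ be solutions, where $\vecz$ has
$t + \bar{t} = N$.
\begin{enumerate}
\item If $t' + \bar{t}' = N$ and $|t - t'| \leq 1$, then
$\|\vecz - \vecz'\|_1 = O(dD)$.
\item If $\|\vecz - \vecz'\|_1 < HD$, then $t' + \bar{t}' = N$ and
$\|\vecz - \vecz'\|_1 \geq D \cdot |t - t'|$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first claim, the variables of the carry equations contribute $O(dD)$, and
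those of the circuit contribute $O(v) = O(D)$. By Lemma~\ref{lem:curve}, at most
$2d$ output bits differ, so the variables $D \cdot o$ contribute at most $2dD$.

In the second claim, fewer than $H$ output bits differ. Hence
$t' + \bar{t}' = N$ and $\|\Phi(t) - \Phi(t')\|_1 < H$. As
$|t - t'| \leq N < 2^d$, Lemma~\ref{lem:curve} shows that at least $|t-t'|$
output bits differ.
\qed
\end{proof}

\subsection{Adding Silos and Grains}

Turn the program into a system by Lemma~\ref{lem:program}, and move all its
$O(vd)$ variables and equations to layer $1$. For each $i \in [0,s-1]$, add a
\emph{port} $e_i$ to layer $0$ and a port $\bar{e}_i$ to layer $2$. A port is a
formal equation in which only $x_i$, respectively $\bar{x}_i$, occurs, with
coefficient $1$. It has no right-hand side and does not restrict the solutions.
We treat ports as equations when we define families, fillings and tags as in
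Section~\ref{sec:sim}, with $w = O(vd)$ and $m = 2$. Lemma~\ref{lem:tags} does
not involve right-hand sides, so it still holds.

Define the codes by~\eqref{eq:code} with $r = 7d$, and let $g = 8rZ$. Then
$g = \Lambda^{O(1)}$, and $g$ does not depend on $s$ or $D$. We now choose $s$ so
that $A = 2^s g$ satisfies
\[
  k/(16r) < A \leq k/(8r),
\]
and we let $D$ be the largest power of two with $30 v D \leq \ell$. For large
$C$, we have $s \geq 1$ and $D \geq v \geq 2$. Also $2^s \leq k$ and
$D \leq \ell$, so $s \leq d$ and $N \leq n$, as required.

The anchors of types $j^\sigma$ are now called \emph{ordinary}. We add $D$
\emph{forward silos} and $D$ \emph{backward silos}, which are also anchors. This
makes at most $2 \cdot 7 \cdot 2vD + 2D \leq \ell$ anchors, and we add dummy
anchors up to $\ell$.

A forward silo has a filling for each \emph{value} $y \in [0,2^s-1]$. For each
$i \in [0,s-1]$, this filling contains one item of kind $(e_i^+,\theta_i)$ and
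one of kind $(e_i^-,\theta_i)$, where $\theta_i = -1$ if the $i$-th binary digit
of $y$ is $1$, and $\theta_i = +1$ otherwise. Backward silos use the ports
$\bar{e}_i$ instead. The vectors $\vecc_{e_i}$ cancel in each pair, so all
fillings of a silo have the same total code.

Values of the silos \emph{match} a solution if, for each $i$, the $i$-th digit
is $1$ in exactly $x_i$ forward silos and exactly $\bar{x}_i$ backward silos.
A \emph{plan} is a setting of the ordinary anchors that encodes a solution,
together with matching values. Every plan requires exactly $D$ items of each
kind that belongs to a port. For example, $x_i$ items of kind $(e_i^\sigma,+)$
go to ordinary anchors and $D - x_i$ go to silos. By the count in
Lemma~\ref{lem:count}, all plans also require the same numbers of items of the
other kinds. We create exactly these items.

An item becomes a block of size $A + \mathrm{code}$. The exceptions are the
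\emph{heavy} items, those of kinds $(e_i^+,+)$ and $(\bar{e}_i^+,+)$, which get
$2^i g$ further nodes. All items have between $A$ and $2A$ nodes, so every
filling has at most $2rA \leq k/4$ nodes. The size of an anchor is $k$ minus the
size of its largest filling. Hence an anchor with any of its fillings leaves a
non-negative multiple of $g$ places free, and a silo with the filling of value
$y$ leaves exactly $yg$. We divide the remaining nodes into grains of size $g$.
Every plan is then realized by a packing, with grains in the free places.

In an arbitrary packing, a silo need not hold one of its fillings. The next
lemma shows that the total number of grains in the silos is nevertheless
correct.

\begin{lemma}
\label{lem:silos}
In every packing, the items that accompany an ordinary anchor form a filling of
its type, and the resulting setting encodes a solution. The clusters of the
forward silos contain exactly $t$ grains in total, and those of the backward
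silos contain exactly $\bar{t}$. If packings $P$ and $P'$ encode $\vecz$ and
$\vecz'$, then $\dist(P,P') \geq A \cdot \|\vecz - \vecz'\|_1$.
\end{lemma}

\begin{proof}
Each cluster contains exactly one anchor and at most $k/(4A) < 4r$ items. The
total code of these items is therefore less than $4r \cdot 2Z = g$, and so is
the total code of a filling. The size of an item is congruent to its code modulo
$g$, and grains have size $g$. Hence the items in the cluster have the same
total code as the fillings of its anchor. By Lemma~\ref{lem:layers}, applied to
the fillings of any plan, they also have the same multiset of layers and the
same total tag.

By Lemma~\ref{lem:tags}, ordinary anchors hold fillings. Forward silos hold only
items of layer $0$, and backward silos only items of layer $2$. So all items of
layer $1$ accompany ordinary anchors, and the count in Lemma~\ref{lem:count}
shows that the setting encodes a solution.

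A forward silo holds $2s$ items with the same total code as its filling of
value~$0$. That filling contains one heavy item for each $i$ and leaves no free
places. So the number of grains in the cluster is $2^s - 1$, decreased by $2^i$
for each item of kind $(e_i^+,+)$ in it. Of the $D$ items of this kind, $x_i$
accompany ordinary anchors and the others accompany forward silos. The total
number of grains is thus
\[
  D \cdot (2^s - 1) - \sum_i 2^i (D - x_i) = t.
\]
The same count applies to backward silos. The last claim follows as in
Lemma~\ref{lem:packing}, since items and anchors have at least $A$ nodes.
\qed
\end{proof}

\subsection{Competitive Ratio}

\begin{theorem}
\label{thm:large}
There is an absolute constant $C$ such that, if $\rho \geq 1$ and
$k, \ell \geq (\rho \log n)^C$, then every $\rho$-greedy variant of \COMP has
competitive ratio at least $n^2 / (\rho \log n)^C$.
\end{theorem}

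\begin{proof}
Let $P^*$ realize a plan in which all $x_i$ and $\bar{x}_i$ equal $D$ and all
silos have value $2^s - 1$. List the $N$ grains that accompany forward silos in
$P^*$, silo by silo. The $h$-th forward pin joins the $h$-th grain to its silo.
Backward pins are defined in the same way. Let $\calP$ consist of the packings
whose solution has $t + \bar{t} = N$, and let $t(P) = t$. This set is non-empty,
as we can take all $x_i = 0$ and all $\bar{x}_i = D$. Property (T1) follows from
Lemma~\ref{lem:silos}.

For (T2), let $P \in \calP$ encode $\vecz$ and satisfy the first $h-1$ forward
pins; backward pins are handled in the same way. Then $t \geq h-1$. Let
$t' = \max\{t,h\}$. Give each forward silo a value equal to the number of its
grains among the first $t'$ on the list. Give the backward silos any values with
sum $N - t'$. These values match a unique solution $\vecz'$, and
$\|\vecz - \vecz'\|_1 = O(dD)$ by Lemmas~\ref{lem:binary}
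and~\ref{lem:program}.

Switch $2\|\vecz - \vecz'\|_1$ ordinary anchors to obtain a plan for $\vecz'$. We
repack the clusters of these anchors, the clusters of all $2D$ silos, and the
cluster that contains the $h$-th grain. All other clusters already hold the
fillings required by the plan, so the repacked clusters contain exactly the
items that they need. Once these items are placed, the grains of the repacked
clusters exactly fill the free places. They include the first $h$ grains of the
list, and each of these has room next to its silo because $t' \geq h$. This
proves (T2) with $\Gamma = c_4 dD$, for an absolute constant $c_4$ that does not
depend on $c_3$.

For (T3), let $P \in \calP$ and $P'$ encode $\vecz$ and $\vecz'$, and let
$\dist(P,P') \leq \rho k \Gamma$. By Lemma~\ref{lem:silos},
\[
  \|\vecz - \vecz'\|_1 \leq \rho k \Gamma / A \leq 16 r \rho \Gamma
  = 112 c_4 \rho d^2 D < HD,
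\]
provided that $c_3 \geq 112 c_4$. Lemmas~\ref{lem:binary} and~\ref{lem:silos} now
give (T3) with $W = AD$.

By Lemma~\ref{lem:trap}, the ratio is at least
\[
  N W = (2^s - 1) \cdot A D^2 \geq \frac{A^2 D^2}{2g}
  \geq \frac{1}{2g} \cdot \Big(\frac{k}{16r}\Big)^2
       \cdot \Big(\frac{\ell}{60v}\Big)^2 .
\]
Since $g$, $r$ and $v$ are all $\Lambda^{O(1)}$, this is at least
$n^2/\Lambda^C$ for large $C$.
\qed
\end{proof}


\end{document}
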